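# The Polar Transform Over a Compact Connected Group Condenses the Capacity on $\Theta(N/\sqrt{\log N})$ Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is shown that Arıkan's transform over a compact connected metrizable group, applied to any memoryless channel of symmetric capacity $0<I<\infty$, concentrates the capacity on a vanishing fraction of the $N$ synthesized channels. This fraction is determined asymptotically. On the circle, and on every compact connected simple Lie group, it equals
$$(1+o(1))\,\frac{I}{\dim G}\sqrt{\frac{8}{\pi\log_2N}}.$$
The previous bound was $O((\log N)^{-1/12})$. Over Lie groups, the surviving channels reveal their input modulo a closed normal subgroup, to a precision governed by the index. As a consequence, codes with $O(N/\sqrt{\log N})$ unfrozen symbols achieve any finite mutual information over standard Borel alphabets. This holds for channel coding and, with shared randomness and variable-length descriptions, for lossy source coding under bounded distortion.

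## I. Introduction

Polar codes were introduced by Arıkan [1] for binary-input channels and were applied to lossy source coding in [2]. Over a finite group $G$, polarization takes place in several levels: the synthesized channels approach channels that reveal the coset of a normal subgroup [3], [4], [5]. Sahebi and Pradhan [6] nested two such families of subgroups to reach the Shannon limits of discrete sources and channels with any finite Abelian group. For prime alphabets, the fraction of unpolarized channels decays as a power of the block length $N$ [7].

This picture cannot persist for continuous alphabets. A connected group has no proper open subgroup, so its only coset channel of finite capacity is the useless one. Indeed, Sriramu, Gavalakis, Kontoyiannis and Wagner [8] proved that on the circle, and on more general compact groups, all but a fraction $O((\log N)^{-1/12})$ of the conditional entropies lie within any fixed distance of zero. Yet the transform conserves the total capacity. It is natural to ask how many channels survive, what they look like, and whether they can be used.

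In this paper we answer these questions for compact connected metrizable groups, Abelian or not, assuming only finite capacity.

- The surviving fraction is $O(1/\sqrt{\log N})$ for every source, with a constant that does not depend on the group (Theorem III.1).
- For every channel of positive capacity this order is exact. We find the asymptotic constant and the limiting distribution of the surviving capacities (Theorem IV.1).
- Over Lie groups a continuous form of multilevel polarization holds, in which the dimension of a quotient replaces its size (Theorem IV.2).
- The condensed capacity can be used for lossy source coding and, over Lie groups, for channel coding (Theorems V.1 and VI.1).

The constant is expressed through the shares of capacity carried by quotients of each dimension. We do not compute these shares when several dimensions can occur. We make no claim about complexity. For Gaussian channels, efficient capacity-achieving codes are already available through multilevel binary polar coding [9].

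Several ideas come from earlier work. Absorption of entropy was found over the integers in [10], and Gaussian limits of the real Hadamard transform are studied in [11]. Entropy power inequalities on compact groups, related to Lemma III.1, appear in [12]. Comparing a martingale with a walk conditioned to stay positive is a standard technique for branching random walks [13], and the measure $\nu$ below is a discrete version of the one in [14]. Lemma IV.2 is Stam's argument [15]. Lemma IV.5 is modeled on [16], and Lemma IV.6 combines Bogolyubov's large-spectrum method with the averaging used for quasirandom groups [17].

## II. Preliminaries

*1) Groups:* Unless stated otherwise, $G$ is a compact connected metrizable group, written multiplicatively. Densities are taken with respect to the Haar probability measure, and $D(f)=\int f\log f$. Logarithms are to base 2. The group $G$ is the inverse limit of its Lie quotients. Standard facts about compact Lie groups are taken from [18].

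Representations are continuous, unitary and finite-dimensional, and $\|\cdot\|$ is the Hilbert–Schmidt norm. For a representation $\sigma$ of dimension $d_\sigma$, put
$$\ell_\sigma(g)=d_\sigma^{-1/2}\|\sigma(g)-\mathrm{Id}\|\le2,\qquad \hat f(\sigma)=\int\sigma(x)f(x)\,dx .$$
The function $\ell_\sigma$ is subadditive and is invariant under conjugation and inversion. If $\dim\sigma(G)=k$, the ball $\{\ell_\sigma\le r\}$ has measure $\The(r^k)$ as $r\to0$.

*2) Source and Channel Models:* A *source* is a pair $W=(X;Y)$, with $X$ in $G$ and $Y$ in a standard Borel space, such that $X$ has a conditional density $p_Y$ and
$$I(W):=\mathbb E\,D(p_Y)<\infty .$$
Thus $-I(W)$ is the conditional differential entropy. A *channel* is a source in which $X$ is Haar distributed. In that case $I(W)=I(X;Y)$ is the symmetric capacity. For a closed normal subgroup $H$, we write $W/H=(XH;Y)$.

When $G$ is Abelian, a source can be replaced by the artificial channel of [6], which maps an input $Q$ to $(Y,QX)$. The posteriors of the two are reflected translates of one another, before and after the transforms below. So for Abelian groups our results on channels apply to all sources.

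*3) The Polar Transform:* From two independent copies of $W$, form
$$W^-=(X_1X_2;\,Y_1,Y_2),\qquad W^+=(X_2;\,Y_1,Y_2,X_1X_2).$$
These are channels whenever $W$ is. By the chain rule, $I(W^\pm)=I(W)\pm\Delta(W)$, where
$$\Delta(W)=I(X_1;X_1X_2|Y_1,Y_2)=I(X_2;X_1X_2|Y_1,Y_2)\le I(W).\tag{1}$$
Data processing gives
$$\Delta(W/H)\le\Delta(W),\qquad I(W^-/H)\le I(W/H).\tag{2}$$
We write $W^{[j]}$ for the result of $j$ minus transforms.

Let $N=2^n$. Recursive use of $(x_1,x_2)\mapsto(x_1x_2,x_2)$ gives a Haar-preserving bijection $X_1^N\mapsto V_1^N$. The synthesized sources $W_N^{(i)}=(V_i;Y_1^N,V_1^{i-1})$ correspond to the $N$ sequences of $n$ signs.

Let $P$ be the law of an infinite sequence of independent fair signs, with filtration $(\mathcal F_n)$. Let $W_n$ be obtained by applying the first $n$ signs to $W$, and put $I_n=I(W_n)$. Then $I_n$ is a nonnegative martingale, and $P(I_n>\delta)$ is the fraction of indices with $I(W_N^{(i)})>\delta$.

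*4) Channel Parameters:* Let $X,X'$ be conditionally independent samples from $p_Y$. The error in estimating $\sigma(X)$ is measured by
$$u_\sigma(W)=\frac{\mathbb E\|\sigma(X)-\hat p_Y(\sigma)\|^2}{d_\sigma}=1-\frac{\mathbb E\|\hat p_Y(\sigma)\|^2}{d_\sigma}=\tfrac12\,\mathbb E\,\ell_\sigma(X^{-1}X')^2 .$$
A channel on a Lie group is *smooth* if its output alphabet is finite and its transition probabilities are positive smooth functions of the input. For such a channel and its transforms, the Fisher information $J(W)=\mathbb E|\nabla\log p_Y(X)|^2$ is finite. Here we fix a bi-invariant Riemannian metric.

*5) The Index Walk:* Let $S_n$ be the number of plus signs less the number of minus signs among the first $n$. For an integer $M\ge1$, put $h_n=S_n+M$, and let $\tau_M$ be the first time at which $h_n=0$. The formula
$$\nu_M(E)=\mathbb E[h_n;\,E,\ \tau_M>n],\qquad E\in\mathcal F_n,$$
defines a measure of mass $M$ on sign sequences. Under $\nu_M/M$, the process $h_n$ is the simple random walk conditioned to stay positive. It moves from $a$ to $a\pm1$ with probability $(a\pm1)/2a$. We use two classical facts about it [19].

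- **(W1)** We have $h_n\to\infty$, and from $b>a$ the chain avoids $a$ with probability $1-a/b$. Hence a visit to $a$ is the last one with probability $1/2a$. After the last visit, $h_n-a$ is the same chain started at 1.
- **(W2)** From any starting point, $h_n/\sqrt n$ converges in law to a variable $R$ with density $\sqrt{2/\pi}\,r^2e^{-r^2/2}$ on $r>0$.

By (W1), $\nu_M$ is the restriction of $\nu_{M+1}$ to $\{\tau_M=\infty\}$. So these measures increase to a $\sigma$-finite measure $\nu$. For $g\in L^1(\nu)$ and bounded continuous $f$,
$$\int g\,f(S_n/\sqrt n)\,d\nu\to\mathbb Ef(R)\int g\,d\nu .\tag{3}$$
This follows from (W2) when $g$ is the indicator of a cylinder intersected with $\{\tau_M=\infty\}$, and such functions span a dense subspace.

## III. An Upper Bound for Arbitrary Sources

The result of this section is the following.

**Theorem III.1.** *For each $A>0$ there is a constant $C_A$ such that, for every compact connected metrizable $G$, every source $W$ on $G$ and every $n\ge1$,*
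$$P(I_n>N^{-A})\le C_A\Big(\frac{I(W)}{\sqrt n}+\frac1n\Big).$$

Connectedness enters through the next lemma.

**Lemma III.1.** *Every source satisfies $I(W^-)\le5I(W)^{3/2}$ and $\Delta(W)\ge\min\{I(W)/2,\,1/400\}$.*

*Proof:* Let $\phi(t)=(1+t)\ln(1+t)-t$ and $\psi(t)=\phi(|t|)$. Then $\psi$ is convex, and $\psi\le\phi\le3\psi$ on $[-1,\infty)$. For densities $f,g$ we have $f*g-1=(f-1)*(g-1)$. If $\|g-1\|_1\le1$, Jensen's inequality for $\psi$ gives
$$D(f*g)\le3\|g-1\|_1D(f).$$
Otherwise the same bound follows from $D(f*g)\le D(f)$. So $I(W^-)\le3vI(W)$, where $v=\mathbb E\|p_Y-1\|_1$. Pinsker's inequality gives $v\le\sqrt{2I(W)}$, which proves the first claim. The second claim follows when $v\le1/6$.

Suppose that $v>1/6$. Let $t_L(g)$ and $t_R(g)$ be the expected total variation distances between $p_Y$ and its left and right translates by $g$. Let $X,X'$ be coupled in any way such that each has law $p_{Y_1}$ given $Y_1$.

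By (1) and Pinsker's inequality, the left translates of $p_{Y_2}$ by $X$ and by $X'$ are each within expected distance $\sqrt{\Delta/2}$ of $p_{Y_1}*p_{Y_2}$. Hence $\mathbb E\,t_L(X^{-1}X')\le\sqrt{2\Delta}$. We can choose the coupling so that $X'=Xg$ with probability $1-t_R(g)$. This gives
$$(1-t_R(g))\,t_L(g)\le\sqrt{2\Delta}.$$
The same holds with left and right exchanged. So $t=t_L+t_R$ satisfies $t-t^2/2\le2\sqrt{2\Delta}$ everywhere.

The function $t$ is continuous and vanishes at the identity. By convexity, its average over $G$ is at least $v$. Since $G$ is connected, $t$ takes the value $1/6$, and therefore $\Delta\ge1/400$. ∎

*Proof of Theorem III.1:* Below, $c$ and $C$ are positive absolute constants and $I=I(W)$.

The process $1-e^{-I_j/\sqrt n}$ is a nonnegative supermartingale whose initial value is at most $I/\sqrt n$. By Lemma III.1, its expected decrease is at least $c/n$ when $1/2<I_j\le\sqrt n$. Also $P(I_j>\sqrt n)\le I/\sqrt n$. Hence
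$$\sum_{j<n}P(I_j>1/2)\le CI\sqrt n .$$
The process $B_j=\min\{I_j,1\}^{1/2}$ is a supermartingale too. When $I_j\le1/2$ we have $\Delta(W_j)\ge I_j/200$, so
$$\mathbb EB_{j+1}\le(1-c)\,\mathbb EB_j+cP(I_j>1/2).$$
Sum over $j<n$. Since $\mathbb EB_j$ is nonincreasing, we obtain $\mathbb EB_n\le C(I/\sqrt n+1/n)$.

We may assume $n\ge2$. Let $m=\lfloor n/2\rfloor$ and $0<\delta<1/25$. The maximal inequality gives $P(\sup_{j\ge m}I_j>\delta)\le\mathbb EB_m/\sqrt\delta$. Except with probability $e^{-cn}$, at least $n/6$ of the last $n-m$ signs are minus. Outside these two exceptional events, Lemma III.1 gives $I_n\le2^n(5\sqrt\delta)^{n/6}$. This is at most $N^{-A}$ for a suitable $\delta=\delta(A)$. ∎

## IV. The Condensation of Capacity

This section establishes the two main theorems.

**Theorem IV.1.** *Let $W$ be a channel on a compact connected metrizable group $G$, with $0<I=I(W)<\infty$. There are numbers $c_1,c_2,\ldots\ge0$ with sum $I$, where $c_k=0$ unless $G$ has a Lie quotient of dimension $k$, such that the following hold.*

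*(a) If $N^{-A}\le\delta_n=o(\sqrt n)$ for some fixed $A>0$, then*
$$\sqrt n\,P(I_n>\delta_n)\to\sqrt{\frac8\pi}\sum_k\frac{c_k}k .$$

*(b) For every $x>0$,*
$$\sqrt n\,P(I_n>x\sqrt n)\to\sqrt{\frac8\pi}\sum_k\frac{c_k}k\,e^{-2x^2/k^2}.$$

*(c) For every $x>0$, $\ \mathbb E[I_n;\,S_n\le x\sqrt n]\to I\cdot\Pr(R\le x)$.*

For the circle and for simple Lie groups, only $k=\dim G$ can occur. The limit in (a) is then $\sqrt{8/\pi}\,I/\dim G$, and it depends on the channel only through its capacity. Part (c) says that the limiting distribution of capacity over $S_n/\sqrt n$ is the same for all these groups and channels.

**Theorem IV.2.** *Let $W$ be a channel of finite symmetric capacity on a compact connected Lie group $G$. For $\nu$-almost every sign sequence there is a representation $\rho$ such that, with $k=\dim\rho(G)$,*
$$u_\rho(W_n)=O(2^{-S_n}),\qquad I_n=\big(k/2+o(1)\big)S_n .$$

Thus $W_n$ reveals its input modulo $\ker\rho$ to precision $2^{-S_n/2}$, and this accounts for its capacity to first order. Lemma IV.4 shows that these sign sequences carry all of the capacity.

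### A. Motivation: Gaussian Noise on the Circle

This paragraph is heuristic and is not used in the proofs. For narrow Gaussian noise, a minus step doubles the variance and a plus step halves it. So $I_n$ moves by $\pm\frac12$ until the noise wraps around the circle and the channel dies. Such a walk, started at $I$, survives $n$ steps with probability about $2I\sqrt{2/(\pi n)}$. The theorems say that, on each surviving quotient, every channel eventually behaves in this way.

### B. Definitions and Lemmas

**Lemma IV.1.** *For every representation $\sigma$, with $u=u_\sigma(W)$,*
$$u_\sigma(W^-)\le2u,\qquad u_\sigma(W^+)\le\tfrac u2(1+d_\sigma u).$$

*Proof:* Let $\mu_i=\hat p_{Y_i}(\sigma)$ and $e_i=\sigma(X_i)-\mu_i$. For $W^-$, use the estimate $\mu_1\mu_2$. Its error is the sum of the orthogonal terms $e_1\sigma(X_2)$ and $\mu_1e_2$, and $\mu_1$ is a contraction.

For $W^+$, use $\frac12(\mu_2+\mu_1^*\sigma(X_1X_2))$. Its error is $\frac12(e_2+e_1^*\sigma(X_1X_2))$. The expected inner product of the two summands is $\operatorname{tr}(\mathbb E[e_1^*e_1]\,\mathbb E[e_2e_2^*])\le(d_\sigma u)^2$. ∎

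**Lemma IV.2.** *Let $W$ be a smooth channel on a compact connected Lie group, and let $H$ be a closed normal subgroup. Then*
$$I(W_n/H)\le\tfrac12\dim(G/H)\max\{S_n,0\}+C_{W,H}.$$
*Moreover, the supremum of $I_n$ over all $n$ and all sign sequences with $S_n=-M$ tends to zero as $M\to\infty$.*

*Proof:* The score $\nabla\log p_Y(X)$ has mean zero after translation to the identity from either side. After such a translation, the score of $W^+$ is the difference of two independent scores. Hence $J(W^+)=2J(W)$.

The score of $W^-$ is the conditional expectation, given $(X_1X_2,Y_1,Y_2)$, of the first score translated on the right by $X_2$. It is also the conditional expectation of the second score translated on the left by $X_1$. Translating both vectors to the identity shows that their expected inner product is zero. Averaging them gives $J(W^-)\le J(W)/2$. Therefore $J(W_n)\le2^{S_n}J(W)$.

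Let $q_t$ be the heat kernel of $G/H$. Convolution and averaging over $H$ do not increase Fisher information. So de Bruijn's identity gives
$$I(W_n/H)\le\log\|q_t\|_\infty+t\,2^{S_n}J(W)\log e .$$
For the first claim, take $t=\min\{2^{-S_n},1\}$ and use $\|q_t\|_\infty=O(t^{-\dim(G/H)/2})$. For the second, take $H$ trivial and $t=M$, and use $\|q_t\|_\infty\to1$ as $t\to\infty$. ∎

**Lemma IV.3.** *For every channel $W=(X;Y)$ and every $\epsilon>0$, there is a channel $W''=(X;Y,Y')$ such that $W'=(X;Y')$ comes from a smooth channel on a Lie quotient and*
$$I(W'')-I(W)\le\epsilon,\qquad I(W'')-I(W')\le\epsilon .$$
*The processes $I_n''-I_n$ and $I_n''-I_n'$ are nonnegative martingales. Connectedness is not needed here.*

*Proof:* Choose a finite quantization $\bar Y$ of $Y$ with $I(X;\bar Y)\ge I(W)-\epsilon/3$. Its transition probabilities can be approximated in $L^1$ by positive smooth ones on a Lie quotient. To do so, average over a small normal subgroup, convolve with a smooth kernel, and mix in a little uniform noise.

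Couple the resulting output $Y'$ maximally with $\bar Y$ given $X$. By Fano's inequality, a close enough approximation makes the entropy of each of $\bar Y,Y'$ given the other at most $\epsilon/3$. This proves both bounds. Finally, $W_n$ and $W_n'$ arise from $W_n''$ by discarding part of its output. ∎

**Lemma IV.4.** *For every channel, $\theta=\lim I_n/S_n$ exists $\nu$-almost everywhere, and*
$$\mathbb E[I_n;E]=\int_E\theta\,d\nu\qquad(E\in\mathcal F_n).\tag{4}$$
*The function $\theta$ is the $L^1(\nu)$ limit of the corresponding functions for smooth channels on Lie quotients. If $G$ is a Lie group, then $\nu$-almost everywhere, for all closed normal $H$,*
$$\limsup I(W_n/H)/S_n\le\tfrac12\dim(G/H).\tag{5}$$

*Proof:* Let $A_n$ be any nonnegative $P$-martingale. By the definition of $\nu_M$, the ratio $A_n/h_n$ is a nonnegative $\nu_M$-supermartingale. So $A_n/S_n$ converges $\nu$-almost everywhere. By Fatou's lemma, the integral of the limit over $E\in\mathcal F_n$ is at most $\mathbb E[A_n;E]$. To obtain (4), it therefore suffices to show that $\int\theta\,d\nu=I(W)$.

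For a smooth channel, Lemma IV.2 shows that $I_n/h_n$ is bounded before $\tau_M$. Hence
$$\int\theta\,d\nu_M=\lim_n\mathbb E[I_n;\tau_M>n]=I(W)-\mathbb EI_{\tau_M}.$$
By the same lemma, this tends to $I(W)$ as $M\to\infty$.

For a general channel, apply the first paragraph to the two martingales of Lemma IV.3. The nonnegative functions $\theta''-\theta$ and $\theta''-\theta'$ then have integrals at most $\epsilon$. Letting $\epsilon\to0$ proves (4) and the approximation statement.

By the chain rule,
$$I(W_n/H)\le I(W_n''/H)\le I(W_n'/H)+I_n''-I_n' .$$
So the left side of (5) is at most $\frac12\dim(G/H)+\theta''-\theta'$. Let $\epsilon$ run through a summable sequence. ∎

It remains to identify $\theta$. The next two lemmas show that a channel with bounded $\Delta$ must allow accurate estimation of enough representations to account for its capacity.

**Lemma IV.5.** *Suppose that $\Delta(W)\le K$ with $K>0$, and write $I=I(W)$. Then*
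$$\mathbb E|\log p_Y(X)-I|\le2K+2.\tag{6}$$
*Moreover, some density $\mu$ satisfies $\|\mu\|_\infty\le2^{I+4K+6}$ and $\mathbb E\|\mu*p_Y\|_2^2\ge2^{I-4K}$.*

*Proof:* Let $\iota_i=\log p_{Y_i}(X_i)$. Direct integration shows that $(p_{Y_1}*p_{Y_2})(X_1X_2)\,2^{-\iota_i}$ has mean at most 1 for each $i$. By Jensen's inequality,
$$I-K\le I(W^-)\le1+\mathbb E\min\{\iota_1,\iota_2\}=1+I-\tfrac12\mathbb E|\iota_1-\iota_2| .$$
This implies (6).

Hence $E=\{\iota_1\le I+4K+4\}$ has probability at least $1/2$, and $E'=E\cap\{\Pr(E|Y_1)\ge1/4\}$ has probability at least $1/4$. Let $\mu$ be the conditional density of $X_1$ given $(Y_1,1_E)$. On $E'$ it obeys the required supremum bound.

The quantity $I-\mathbb E_{Y_2}D(\mu*p_{Y_2})$ is nonnegative, and by convexity its mean is at most $K$. So it is at most $4K$ for some outcome in $E'$. We conclude using $\|f\|_2^2\ge2^{D(f)}$ and Jensen's inequality. ∎

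**Lemma IV.6.** *For all $K,\epsilon>0$ there are $j$ and $C$ with the following property. Let $W$ be a channel with $\Delta(W^{[j]})\le K$. Let $H$ be a closed normal subgroup on which every irreducible $\sigma$ with $u_\sigma(W)\le\epsilon$ is trivial. Then $I(W^{[j]})\le I(W/H)+C$.*

*Proof:* Fix an irreducible $\sigma$, and consider the positive map $\Phi(B)=\mathbb E[\hat p_Y(\sigma)B\hat p_Y(\sigma)^*]$. Since $X$ is Haar distributed, Jensen's inequality and Schur's lemma give, for $B\succeq0$,
$$\Phi(B)\preceq\mathbb E[\sigma(X)B\sigma(X)^*]=\frac{\operatorname{tr}B}{d_\sigma}\,\mathrm{Id}.$$
Also $\operatorname{tr}\Phi(\mathrm{Id})=d_\sigma(1-u_\sigma)$. Therefore $\Phi^2(\mathrm{Id})\preceq(1-u_\sigma)\mathrm{Id}$. The posterior $q$ of $W^{[j]}$ is a convolution of $2^j$ independent posteriors of $W$, so
$$\mathbb E[\hat q(\sigma)\hat q(\sigma)^*]=\Phi^{2^j}(\mathrm{Id})\preceq(1-u_\sigma)^{2^{j-1}}\mathrm{Id}.\tag{7}$$

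We may assume $\epsilon<1$. Choose $j\ge1$ with $(1-\epsilon)^{2^{j-1}}\le2^{-8K-7}$. Put $I=I(W^{[j]})$, and take $\mu$ from Lemma IV.5 applied to $W^{[j]}$.

Let $\bar q$ be the average of $q$ over cosets of $H$. This averaging deletes exactly the Fourier coefficients at representations that are nontrivial on $H$, and all of these have $u_\sigma>\epsilon$. By Plancherel's formula and (7),
$$\mathbb E\|\mu*\bar q\|_2^2\ge2^{I-4K}-2^{-8K-7}\|\mu\|_2^2\ge2^{I-4K-1}.$$
Split $\bar q=q_0+q_1$, where $q_1$ is the part on which $\bar q>2^{I-4K-3}$. Young's inequality gives
$$\|\mu*q_0\|_2^2\le2^{I-4K-3},\qquad\|\mu*q_1\|_2^2\le2^{I+4K+6}\|q_1\|_1 .$$
It follows that $\mathbb E\|q_1\|_1\ge2^{-8K-9}$. In other words, the log-posterior of $W^{[j]}/H$ at its input exceeds $I-4K-3$ with at least this probability.

By (2), inequality (6) applies to $W^{[j]}/H$. Markov's inequality yields
$$I-4K-3\le I(W^{[j]}/H)+(2K+2)2^{8K+9}.$$
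Finally, $I(W^{[j]}/H)\le I(W/H)$ by (2). ∎

Lemma IV.1 is useful only for representations of bounded dimension, so we reduce to these. Let $G$ be a Lie group, with Lie algebra $\mathfrak z\oplus\mathfrak g_1\oplus\cdots\oplus\mathfrak g_s$, where $\mathfrak z$ is the center and the $\mathfrak g_i$ are simple. Call a representation *basic* if it is one-dimensional or is the adjoint representation $\mathrm{Ad}_i$ on some $\mathfrak g_i$.

**Lemma IV.7.** *Let $G$ be a compact connected Lie group. Each irreducible $\sigma$ can be assigned a finite set $\mathcal B(\sigma)$ of basic representations so that:*

*(i) $\sigma$ is trivial on the identity component of their common kernel;*

*(ii) for each $\eta>0$ there is $\epsilon=\epsilon(G,\eta)>0$ such that $u_\sigma(W)\le\epsilon$ implies $u_\omega(W)\le\eta$ for all $\omega\in\mathcal B(\sigma)$.*

*Proof:* Write $g=zg'$, with $z$ in the identity component of the center and $g'$ in the commutator subgroup $G'$. Fix a maximal torus of $G'$. Its points fixed by the Weyl group form a finite group, which contains the center of $G'$. Let $e$ be the order of this finite group, and let $F$ be $e$ times the order of the Weyl group. Then $g\mapsto z^F$ is a well-defined homomorphism.

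Conjugate $g'$ into the torus, multiply all Weyl conjugates of $g$, and raise the product to the power $e$. This expresses $z^F$ as a product of $F$ conjugates of $g$. So the scalar $\chi(g)=\sigma(z^F)$ is a one-dimensional representation with $\ell_\chi\le F\ell_\sigma$.

Let $\mathcal B(\sigma)$ consist of $\chi$ and those $\mathrm{Ad}_i$ for which $d\sigma$ is nonzero on $\mathfrak g_i$. Comparing differentials gives (i). Also $u_\chi\le F^2u_\sigma$.

Now fix such an $i$, and let $G_i$ be the corresponding compact connected normal subgroup. Since $\sigma$ has no nonzero $G_i$-fixed vector, the average of $\ell_\sigma^2$ over $G_i$ is 2. Suppose that $\mathrm{Ad}_i(g)\ne\mathrm{Id}$. By simplicity, finitely many subspaces $\mathrm{Ad}(a_t)(\mathrm{Ad}(g)-\mathrm{Id})\mathfrak g_i$ span $\mathfrak g_i$. So the map
$$(x_t)_t\mapsto\prod_t a_t\,g x_tg^{-1}x_t^{-1}\,a_t^{-1},\qquad x_t\in G_i,$$
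is a submersion at the identity. Its image contains a neighborhood of the identity in $G_i$, locally uniformly in $g$. A finite power of that neighborhood equals $G_i$.

By compactness there is $m=m(G,\eta)$ such that, whenever $\ell_{\mathrm{Ad}_i}(g)^2\ge\eta$, each element of $G_i$ is a product of at most $m$ conjugates of $g^{\pm1}$. For such $g$, subadditivity gives $\ell_\sigma(g)\ge1/m$. Therefore $\ell_{\mathrm{Ad}_i}^2\le\eta+4m^2\ell_\sigma^2$ everywhere, and $u_{\mathrm{Ad}_i}\le\eta/2+4m^2u_\sigma$. This proves (ii). ∎

### C. Proof for Lie Groups

We prove Theorem IV.2, assuming that $G$ is nontrivial. Given a sign sequence, call a basic representation $\omega$ *resolved* if $u_\omega(W_n)=O(2^{-S_n})$. Let $H$ be the identity component of the common kernel of the resolved representations, and let $k=\dim(G/H)$.

A finite direct sum $\rho$ of resolved representations has $\dim\rho(G)=k$, and it satisfies $u_\rho(W_n)=O(2^{-S_n})$. We must show that $\theta=k/2$ almost everywhere.

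*1) Lower bound:* Fix $\delta>0$. With probability at least $1-\delta$, a posterior sample lies within $\ell_\rho$-distance $O(2^{-S_n/2})$ of the input. A ball of that radius has measure $O(2^{-kS_n/2})$. Fano's inequality gives $\theta\ge(1-\delta)k/2$, and so $\theta\ge k/2$.

*2) Times at which $\Delta$ is bounded:* Fix $M$. For the rest of this proof, probabilities and expectations refer to $\nu_M/M$. Fix large constants $K$ and $\Lambda$. Put $\eta=1/(4\Lambda\dim G)$. Take $\epsilon$ from Lemma IV.7, and then $j$ from Lemma IV.6.

Let $\theta_n=I_n/h_n$. This supermartingale converges to $\theta$, and $e^{-\theta_n}$ is a bounded submartingale. When $h_n\ge2$, the increment of $\theta_n$ has mean zero and equals
$$\pm\frac{\Delta(W_n)-\theta_n}{h_n\pm1}.$$
If in addition $\theta_n\le K-1$ and $\Delta(W_n)>K$, the expected increase of $e^{-\theta_n}$ is at least $c_Kh_n^{-2}$, for some $c_K>0$. Hence
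$$\sum_n\mathbb E\big[h_n^{-2};\ h_n\ge2,\ \theta_n\le K-1,\ \Delta(W_n)>K\big]<\infty.\tag{8}$$

Call $n$ *bad* if $h_n\ge2j+2$, $\theta_n\le(K-1)/2$, and $\Delta(W_n^{[s]})>K$ for some $0\le s\le j$. After a bad time, the next $j$ signs are all minus with conditional probability at least $4^{-j}$. Along those steps $\theta_{n+s}\le2\theta_n$, so one of the times $n,\ldots,n+j$ contributes at least $h_n^{-2}$ to (8). Consequently
$$\sum_n\mathbb E[h_n^{-2};\,n\text{ bad}]<\infty .$$

*3) Times after which the walk escapes:* For $a\ge M$, let $L_a$ be the time of the last visit to $a$. By (W1),
$$\sum_{a\ge M}\frac1a\Pr(L_a\text{ bad})\le\frac12\sum_n\mathbb E[h_n^{-2};\,n\text{ bad}]<\infty .$$
So $\liminf_a\Pr(L_a\text{ bad})=0$.

Also by (W1), the expected number of visits to $a+b$ after time $L_a$ is $2b$. Therefore
$$\Sigma_a=\sum_{s\ge0}2^{-(S_{L_a+s}-S_{L_a})}$$
has mean $1+\sum_{b\ge1}2b\,2^{-b}=5$. By Markov's inequality and the reverse Fatou lemma, with probability at least $1-5/\Lambda$ there are infinitely many $a$ such that $L_a$ is not bad and $\Sigma_a\le\Lambda$.

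*4) Upper bound:* Take a sequence with this property and with $\sup_n\theta_n\le(K-1)/2$. Let $n=L_a$ for one of these values $a\ge2j+2$. Then $\Delta(W_n^{[s]})\le K$ for all $s\le j$.

Suppose that a basic $\omega$ has $u_\omega(W_n)\le\eta$. We claim that
$$u_\omega(W_{n+s})\le2\eta\,2^{-(S_{n+s}-S_n)}\qquad\text{for all }s\ge0 .$$
This follows by induction from Lemma IV.1. Indeed $d_\omega\le\dim G$, so the product of the factors $1+d_\omega u$ accumulated so far is at most $\exp(2\eta\Lambda\dim G)<2$. Thus $\omega$ is resolved.

By Lemma IV.7, every irreducible $\sigma$ with $u_\sigma(W_n)\le\epsilon$ is therefore trivial on $H$. Lemma IV.6 gives
$$I_n\le I(W_n^{[j]})+Kj\le I(W_n/H)+C+Kj .$$
This holds for infinitely many $n$, so (5) gives $\theta\le k/2$.

The set of sequences excluded has probability at most $5/\Lambda+\Pr(\sup_n\theta_n>(K-1)/2)$. Let $K,\Lambda\to\infty$, and then let $M\to\infty$. ∎

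### D. Proof for the General Case

We prove Theorem IV.1. By Lemma IV.4, $\theta$ is the almost everywhere limit of functions $\theta'$ belonging to channels on Lie quotients. By Theorem IV.2, each value of $2\theta'$ is the dimension of a Lie quotient of $G$. These dimensions form a discrete set, so the same is true of $2\theta$.

Define $c_k=\frac k2\,\nu(\theta=k/2)$. By (4), $\sum_kc_k=I$. Part (c) follows from (3) and (4).

By (3), on $\{\theta=k/2\}$ the variable $I_n/\sqrt n$ converges in law to $kR/2$ under $\theta\,d\nu$. So (4) gives
$$\sqrt n\,P(I_n>x\sqrt n)=\int\frac{\sqrt n}{I_n}\,1\{I_n>x\sqrt n\}\,\theta\,d\nu\ \to\ \sum_kc_k\,\mathbb E\Big[\frac2{kR};\,R>\frac{2x}k\Big].$$
Since $\mathbb E[1/R;R>r]=\sqrt{2/\pi}\,e^{-r^2/2}$, this is (b). Letting $x\to0$ gives the lower bound in (a).

For the upper bound, fix $0<\gamma<1$ and let $m=\lfloor(1-\gamma)n\rfloor$. Apply Theorem III.1 to $W_m$ over the remaining steps, with exponent $A/\gamma$. This gives
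$$P(I_n>N^{-A})\le P(I_m>x\sqrt m)+C_{A/\gamma}\Big(\frac{\mathbb E[I_m;I_m\le x\sqrt m]}{\sqrt{\gamma n}}+\frac1{\gamma n}\Big).$$
The expectation tends to $\sum_kc_k\Pr(kR/2\le x)$, which vanishes as $x\to0$. Multiply by $\sqrt n$, and let $n\to\infty$, $x\to0$ and $\gamma\to0$, in this order. ∎

The construction in [6] gives each index the rate of its limiting channel. We can now say exactly when those limits retain the capacity.

**Corollary IV.1.** *Let $G$ be a compact metrizable Abelian group, not necessarily connected. Then $\mathbb E[\lim I_n]=I(W)$ for every channel of finite symmetric capacity if and only if $G$ is totally disconnected.*

*Proof:* If $G$ is totally disconnected, its Lie quotients are finite. Lemma IV.3 then approximates $I_n$ in $L^1$, uniformly in $n$, by bounded martingales. So $I_n$ is uniformly integrable.

Otherwise some character maps $G$ onto the circle. A channel of finite positive capacity that factors through this character has $\lim I_n=0$, by Theorem III.1. ∎

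## V. The Lossy Source Coding Problem

Let $(U,Y)$ be standard Borel random variables with $I=I(U;Y)<\infty$, and let $G$ be nontrivial. Haar measure on $G$ has no atoms, so some measurable map $\varphi$ sends it to the law of $U$. This is a continuous form of Gallager's mapping [20]. Feeding $\varphi(X)$ to $P_{Y|U}$ gives a channel $W$ on $G$ with $I(W)=I$. In this section $Y$ is the source letter and $U$ is its reconstruction.

**Theorem V.1.** *Let $G$ be a nontrivial compact connected metrizable group, and let $0\le d\le d_{\max}$ be a measurable distortion function. For $n\ge2$ there is a variable-length polar source code of length $N$, using shared randomness, that describes at most $C(I+1)N/\sqrt n$ of the symbols $V_i$. Its expected rate and distortion are at most*
$$I+C(I+1)\frac{\log n}{\sqrt n}\qquad\text{and}\qquad\mathbb E\,d(Y,U)+\frac{d_{\max}}N ,$$
*respectively, where $C$ is an absolute constant.*

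We use the strong functional representation lemma [21]. It states that if $I(T;V)=\iota<\infty$, then there is $Q$ independent of $T$ such that $V$ is a function of $(T,Q)$ and the entropy of $V$ given $Q$ is at most $\iota+\log(\iota+1)+4$.

*1) Encoding and Decoding:* Let $\mathcal A=\{i:I(W_N^{(i)})>N^{-4}\}$. By Theorem III.1, the fraction $a=|\mathcal A|/N$ is at most $C(I+1)/\sqrt n$. The encoder generates $V_1,\ldots,V_N$ successively, each from its true conditional law given $(Y_1^N,V_1^{i-1})$.

For $i\in\mathcal A$ it uses the lemma above with a shared variable $Q_i$, and describes $V_i$ by a prefix code given $Q_i$. For $i\notin\mathcal A$ it couples $V_i$ maximally with a shared Haar variable $Q_i$. The decoder takes $V_i=Q_i$ outside $\mathcal A$, inverts the transform, and applies $\varphi$ to each coordinate.

*2) Error Analysis:* By Pinsker's inequality, $\Pr(V_i\ne Q_i)\le N^{-2}$ for $i\notin\mathcal A$. So, except with probability $1/N$, the reconstruction equals a vector $U_1^N$ for which the pairs $(U_t,Y_t)$ are independent copies of $(U,Y)$. This gives the distortion bound.

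The capacities $I(W_N^{(i)})$ sum to $NI$. By concavity, the expected rate is at most $I+a(\log(1+I/a)+5)$. This expression increases with $a$, and the rate bound follows. ∎

## VI. The Channel Coding Problem

We keep $W$ and $\varphi$ from Section V. Now $U$ is the input and $Y$ the output of a memoryless channel.

**Theorem VI.1.** *Let $G$ be a nontrivial compact connected Lie group, and let $I=I(U;Y)<\infty$. There are polar codes over $G$ with rate at least $I-o(1)$ and average block error probability at most $1/N$ under successive cancellation. Only $O(N/\sqrt{\log N})$ of the symbols $V_i$ are unfrozen, and each is chosen independently from a finite constellation.*

Optimizing over the law of $U$ gives the Shannon capacity of any memoryless channel with standard Borel alphabets, finite capacity and no input constraint.

*1) Encoding and Decoding:* Let $Q_1,\ldots,Q_N$ be independent shared Haar variables. Set $V_i=Q_im_i$, where the message symbol $m_i$ is uniform on a finite set $\mathcal C_i\subset G$. The encoder inverts the transform and applies $\varphi$. Since $V_1^N$ is Haar distributed, the synthesized channels are exactly the $W_N^{(i)}$.

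If $I(W_N^{(i)})\le1$, let $\mathcal C_i$ be a single point. Otherwise let it be a largest set for which $m_i$ can be recovered, from $Q_i$ and the output of $W_N^{(i)}$, with error probability at most $N^{-2}$. A largest set exists by Fano's inequality.

The decoder recovers the symbols in order. The union bound gives block error at most $1/N$, and the $Q_i$ can be fixed by averaging. Theorem III.1 bounds the number of unfrozen symbols.

*2) Error Analysis:* It remains to show that error probability $N^{-2}$ allows large constellations. Assume $I>0$, and let $P^*=\theta\,d\nu/I$. Write $\mathcal C$ for the constellation of the index given by the first $n$ signs. By (4), the rate equals
$$I\int\frac{\log|\mathcal C|}{I_n}\,dP^* .$$
So it suffices to prove that $\log|\mathcal C|\ge(1-o(1))I_n$ in $P^*$-probability.

Take $\rho$ and $k$ from Theorem IV.2. Under $P^*$ we have $k\ge1$. Measure distances by the bi-invariant pseudometric $\ell_\rho(x^{-1}x')$. Say that a channel has *accuracy* $(r,p)$ if its input can be estimated to within $r$, except with probability $p$.

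Let $b=\lceil n^{1/4}\rceil$. By Theorem IV.2 and Markov's inequality, $W_{n-2b}$ has accuracy $(2^{-S_n/2+O(b)},\,2^{-3b})$. Group the remaining signs into $b$ pairs.

A minus step turns accuracy $(r,p)$ into $(2r,2p)$, by multiplying the two estimates. A plus step preserves it. So every pair gives at worst $(4r,4p)$.

The pair $++$ gives $(3r,3p^2)$. Indeed, the inputs of the four underlying copies are known two-sided translates of the new input or of its inverse. We therefore have three estimates whose failures are independent. If at least two are within $r$ of the input, choose any estimate that lies within $2r$ of another. It is within $3r$ of the input.

Suppose that $t$ of the first $s$ pairs are $++$. By induction on $s$, the failure probability then satisfies $\log(1/p)\ge2^t(3b-2s)$. Hence, if at least $\log(2n)$ of the $b$ pairs are $++$, the channel $W_n$ has accuracy
$$\big(2^{-S_n/2+O(b)},\ N^{-2}\big).$$

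For fair signs, this condition holds with probability tending to one. Under $\nu_M$, once $h_{n-2b}\ge2b$, the last $2b$ signs have conditional density at most 2 with respect to fair signs. So the condition fails on a set of vanishing $\nu_M$-measure for each $M$, and hence of vanishing $P^*$-probability.

A maximal set of points at mutual distance greater than twice the accuracy radius is decoded by choosing the nearest point. A volume count therefore gives
$$\log|\mathcal C|\ge\tfrac k2S_n-O(b).$$
By (3), $b/S_n\to0$ in $P^*$-probability. By Theorem IV.2, the right side is then $(1-o(1))I_n$. ∎

## References

[1] E. Arıkan, "Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels," *IEEE Trans. Inf. Theory*, 2009.

[2] S. B. Korada and R. Urbanke, "Polar codes are optimal for lossy source coding," arXiv:0903.0307.

[3] W. Park and A. Barg, "Polar codes for $q$-ary channels, $q=2^r$," arXiv:1107.4965.

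[4] A. G. Sahebi and S. S. Pradhan, "Multilevel polarization of polar codes over arbitrary discrete memoryless channels," arXiv:1107.1535.

[5] R. Nasser and E. Telatar, "Polar codes for arbitrary DMCs and arbitrary MACs," arXiv:1311.3123.

[6] A. G. Sahebi and S. S. Pradhan, "Nested polar codes achieve the Shannon rate-distortion function and the Shannon capacity," arXiv:1401.6482.

[7] V. Guruswami and A. Velingker, "An entropy sumset inequality and polynomially fast convergence to Shannon capacity over all alphabets," arXiv:1411.6993.

[8] S. M. Sriramu, L. Gavalakis, I. Kontoyiannis and A. B. Wagner, "Polarization on bounded Euclidean spaces and more general compact groups," arXiv:2610.32760.

[9] L. Liu, Y. Yan, C. Ling and X. Wu, "Construction of capacity-achieving lattice codes: Polar lattices," arXiv:1411.0187.

[10] S. Haghighatshoar, E. Abbe and E. Telatar, "Adaptive sensing using deterministic partial Hadamard matrices," *Proc. IEEE ISIT*, 2012.

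[11] Z.-M. Ma, L.-Q. Yao, S. Yuan and H.-Z. Zhang, "Entropic conditional central limit theorem and Hadamard compression," preprint, 2024.

[12] L. Gavalakis, I. Kontoyiannis, S. M. Sriramu and A. B. Wagner, "Entropy power inequalities in compact groups," arXiv:2608.22534.

[13] E. Aïdékon and Z. Shi, "The Seneta–Heyde scaling for the branching random walk," *Ann. Probab.*, 2014.

[14] J. Najnudel, B. Roynette and M. Yor, *A Global View of Brownian Penalisations*, MSJ Memoirs, 2009.

[15] A. J. Stam, "Some inequalities satisfied by the quantities of information of Fisher and Shannon," *Inf. Control*, 1959.

[16] T. Tao, "Sumset and inverse sumset theorems for Shannon entropy," arXiv:0906.4387.

[17] W. T. Gowers, "Quasirandom groups," *Combin. Probab. Comput.*, 2008.

[18] T. Bröcker and T. tom Dieck, *Representations of Compact Lie Groups*, Springer, 1985.

[19] J. W. Pitman, "One-dimensional Brownian motion and the three-dimensional Bessel process," *Adv. Appl. Probab.*, 1975.

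[20] R. G. Gallager, *Information Theory and Reliable Communication*, Wiley, 1968.

[21] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, 2018.
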